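# On a Short Proof of the Performance Bound for Semi-Supervised Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryan and Culp (2015) gave a condition under which shrinking the predictions on unlabeled data improves a supervised linear estimator. Their proof computes the risk along the shrinkage path in an eigenbasis and differentiates it. This paper proves the same theorem by expanding one square. Read backwards, the shrinkage step is linear in its tuning parameter, so the two losses can be compared for each response vector without computing either risk. The comparison also gives an explicit range of improving tuning parameters. A separate argument extends the theorem to lasso and elastic net paths whose active set is stable only on a response-dependent interval, a case that the original proof does not cover.

**Keywords:** covariate shift, elastic net, shrinkage, transductive risk

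## 1. Introduction

Under covariate shift, a regression estimator must predict at feature vectors unlike those on which it was trained. If these vectors are available in advance, they can guide the regularization. The joint trained elastic net (Culp, 2013; Ryan and Culp, 2015) does this by penalizing large predictions on the unlabeled set. Its main guarantee is Theorem 9 of Ryan and Culp (2015), a moment condition under which a small penalty lowers the unlabeled prediction risk.

Results of this type go back to Hoerl and Kennard (1970), who diagonalized the risk of ridge regression and showed that it initially decreases. Theobald (1974) treated general quadratic losses by comparing second moment matrices. Both start from least squares, whereas Ryan and Culp allow a biased, nonlinear baseline that omits variables. Liu (2026) also expands a difference of squared losses to study a quadratic adjustment of the lasso, but for a refitted estimator evaluated on the labeled design. The only proof of the Ryan–Culp theorem known to me is the original, which follows the Hoerl–Kennard route.

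The proof given here uses the convexity of the loss at the *shrunken* estimate. This device is standard in the analysis of proximal point methods (Rockafellar, 1976; Güler, 1991). The contribution is to observe that it replaces the risk calculation in this theorem. No result from the cited papers is assumed.

Section 2 gives the idea, and Section 3 fixes notation. The theorem and its extensions are stated in Section 4. Section 5 contains two examples concerning the hypotheses, and Section 6 compares the two proofs. All proofs are in Appendix A, where Section A.1 is the entire proof of the theorem.

## 2. The Value of Reversing the Shrinkage Step

A semi-supervised estimate has the form $b_\gamma=(I+\gamma M)^{-1}b_0$, where $b_0$ is supervised. Substituting this into the loss produces a rational function of $\gamma$. The same relation can be written without an inverse as

$$b_0=b_\gamma+\gamma Mb_\gamma .$$

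The supervised error is therefore the semi-supervised error plus one extra term, and the inequality $\|x+y\|^2\ge\|x\|^2+2x^Ty$ compares the two.

**Scalar Example:** Let $b_0$ estimate $\beta\in\mathbb R$ with mean $\mu$ and variance $\sigma^2$, and let $b_\gamma=b_0/(1+\gamma)$. Then

$$(b_0-\beta)^2\ \ge\ (b_\gamma-\beta)^2+2\gamma\, b_\gamma(b_\gamma-\beta).$$

As $\gamma\to0$, the mean of $b_\gamma(b_\gamma-\beta)$ tends to $\sigma^2+\mu^2-\mu\beta$. A little shrinking therefore helps if $(\mu\beta-\mu^2)/\sigma^2<1$. This is the Ryan–Culp condition in one dimension, and the general proof has the same steps. The restriction to small $\gamma$ is needed. If $\mu=\beta$, the condition holds, but as $\gamma\to\infty$ the risk tends to $\beta^2$, which may exceed $\sigma^2$.

## 3. The Joint Training Framework

Let $X_L$ and $X_U$ be fixed labeled and unlabeled model matrices with $p$ columns. The observed response $Y_L$ has mean $X_L\beta$ and covariance $\sigma^2I$, and the prediction target is $m=X_U\beta$. Unmarked norms are Euclidean.

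Write $\widehat\beta_0$ for a supervised estimate with tuning parameters $\lambda=(\lambda_1,\lambda_2)\in[0,\infty)^2$, and $\widehat\beta_\gamma$ for its semi-supervised adjustment. In the notation of Ryan and Culp, $\gamma=\gamma_1$ and $\gamma_2=\infty$, which is the setting of their theorem. The leading example is the *joint trained elastic net*

$$\widehat\beta_\gamma\in\arg\min_\theta\ F(\theta)+\gamma\|X_U\theta\|^2,\qquad F(\theta)=\|Y_L-X_L\theta\|^2+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|^2, \tag{1}$$

although the theorem does not require this form.

Let $\mathcal A$ be the active set of $\widehat\beta_0$, with complement $\bar{\mathcal A}$, size $q$, and sign vector $s$. A subscript $\mathcal A$ selects the corresponding entries or columns. Put

$$b_\gamma=(\widehat\beta_\gamma)_{\mathcal A},\qquad Z=X_{U\mathcal A},\qquad B=X_{L\mathcal A}^TX_{L\mathcal A}+\lambda_2I,\qquad r=X_{U\bar{\mathcal A}}\,\beta_{\bar{\mathcal A}},$$

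so that $m=Z\beta_{\mathcal A}+r$. Unless stated otherwise, expectations are conditional on a value of $\phi=\{\lambda,\mathcal A,s\}$ having positive probability. The unlabeled prediction error and risk are

$$e_\gamma=X_U\widehat\beta_\gamma-m,\qquad R(\gamma)=\mathbb E\|e_\gamma\|^2 .$$

## 4. Performance Bounds

The three assumptions below are those of Ryan and Culp.

*Assumption 1: The data and $\lambda$ determine $\widehat\beta_0$ uniquely.*

*Assumption 2: For some $\delta>0$ and all $\gamma\in[0,\delta)$, the estimate $\widehat\beta_\gamma$ has active set $\mathcal A$ and signs $s$, and*

$$b_\gamma=(I+\gamma M)^{-1}b_0,\qquad\text{where } M=B^{-1}Z^TZ. \tag{2}$$

Formula (2) presupposes that $B$ is invertible, hence positive definite. The matrix $M$ is self-adjoint and nonnegative for the inner product $x^TBy$, so it has an eigenbasis with

$$Mw_i=\tau_iw_i,\qquad w_i^TBw_j=\mathcal I_{\{i=j\}},\qquad \tau_1\ge\dots\ge\tau_q\ge0, \tag{3}$$

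where $\mathcal I$ is the indicator function. The hypothesis of the theorem is phrased in this basis. Write $b_0=\sum_i\hat c_iw_i$ and $\beta_{\mathcal A}=\sum_ic_iw_i$. Let $\kappa_i=\tau_i$ if $\tau_i>0$ and $\kappa_i=1$ otherwise, and set

$$u_i=Zw_i/\sqrt{\kappa_i},\qquad d_i=c_i+u_i^Tr/\sqrt{\kappa_i}.$$

*Assumption 3: Given $\phi$, each $\hat c_i$ has finite mean $\mu_i$ and finite variance $\sigma_i^2$.*

**Theorem 1** (Ryan and Culp, 2015, Theorem 9) *Suppose that Assumptions 1–3 hold, $q\ge1$, and $\tau_1>0$. Put $p_i=\tau_i^2\sigma_i^2/\sum_j\tau_j^2\sigma_j^2$. If*

$$\sum_{i=1}^q p_i\,\frac{\mu_id_i-\mu_i^2}{\sigma_i^2}<1, \tag{4}$$

*then $R(\gamma)<R(0)$ for all sufficiently small $\gamma>0$.*

Multiplying by $\sum_j\tau_j^2\sigma_j^2$ turns Condition (4) into

$$G:=\sum_{i=1}^q\tau_i^2\left(\sigma_i^2+\mu_i^2-\mu_id_i\right)>0. \tag{5}$$

The proof uses this form, which remains meaningful if some $\sigma_i$ vanish.

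**Remark 2** *Three conventions of the original proof are made explicit here. The conclusion concerns small positive $\gamma$. The eigenbasis is $B$-orthonormal, as in Equation (29) of Ryan and Culp. The number $\delta$ is nonrandom given $\phi$. Sections 2 and 5 show why the first two are needed, and Proposition 5 removes the third for Problem (1).*

The proof never uses the signs or the nature of the conditioning. It applies under any law for which, when $\gamma<\delta$, the estimates vanish outside $\mathcal A$ and satisfy (2), and $b_0$ has finite second moments. It therefore also gives the unconditional least squares and ridge results of Ryan and Culp (their Corollaries 10 and 11).

**Corollary 3** *In Problem (1), let $\lambda_1=0$, take $\mathcal A=\{1,\dots,p\}$, and suppose $B$ is invertible. Every sufficiently small $\gamma>0$ lowers the unconditional risk if*

$$\lambda_2\sum_i\tau_i^2\,(c_i-\lambda_2w_i^T\beta)\,w_i^T\beta\ <\ \sigma^2\sum_i\tau_i^2\|X_Lw_i\|^2. \tag{6}$$

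For least squares, Condition (6) holds whenever $\sigma^2>0$ and $\tau_1>0$. The next result says how small $\gamma$ needs to be.

**Proposition 4** *In the setting of Theorem 1, let $D=\sum_i\tau_i^2d_i^2$. Then $R(\gamma)<R(0)$ for every $\gamma\in(0,\delta)$ with $\gamma\tau_1(1+\gamma\tau_1)D<G$.*

When $\lambda_1>0$, the first change of active set occurs at a value of $\gamma$ that depends on $Y_L$, and this value need not be bounded away from zero. Formula (2) then cannot simply be substituted into the risk. The conclusion nevertheless holds, with no further rank condition on $X_L$.

**Proposition 5** *Let $\widehat\beta_\gamma$ be measurable solutions of Problem (1), possibly rescaled by a common positive constant. Then Theorem 1 remains true if Assumption 2 holds only almost surely, with $\delta=\delta(Y_L)>0$.*

## 5. Examples

Both examples have $p=2$, $X_L^TX_L=I$, and Gaussian errors with $\sigma^2>0$.

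**Repeated Eigenvalue Example:** Orthogonality in (3) is automatic for distinct eigenvalues, but must be imposed otherwise. Take $\lambda=(0,1)$ and $X_U^TX_U=2I$, and use the unconditional law. Then $M=I$, and $b_0$ has mean $\beta/2$ and covariance $\sigma^2I/4$. The best fixed multiplier of $b_0$ is $2\|\beta\|^2/(\|\beta\|^2+2\sigma^2)$, so every $\gamma>0$ raises the risk when $\|\beta\|^2>2\sigma^2$. Now take normalized eigenvectors with $w_1$ parallel to $\beta$ and $w_2$ approaching $w_1$. The $\mu_i$ and $d_i$ stay fixed while $\sigma_2^2\to\infty$, so Condition (5) eventually holds in this skew basis.

**Lasso Example:** Take $X_U=(1,1)$, $\lambda_1>0=\lambda_2$, $\mathcal A=\{1,2\}$, and $s=(1,1)^T$. Given $\phi$, the vector $b_0=(x,y)^T$ has positive density on the positive quadrant. The first entry of $(I+\gamma M)^{-1}b_0$ is

$$\frac{(1+\gamma)x-\gamma y}{1+2\gamma},$$

which is negative with positive probability for every $\gamma>0$. Thus no nonrandom $\delta$ exists. For each response, however, Formula (2) solves Problem (1) as long as both entries stay positive. This is the situation covered by Proposition 5.

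## 6. Discussion

The original proof expands the whole shrinkage path in the eigenbasis and splits the loss into active, cross, and inactive parts. It finds the expectations of the first two as rational functions of $\gamma$, differentiates each, and recombines them to obtain $R'(0)=-2G$.

Inequality (7) below replaces those steps. It needs no coordinates and treats $m$ as a single vector, so omitted variables do not require a split of the loss. The eigenbasis is used once, at $\gamma=0$, and only because Condition (4) is written in it.

The inequality also gives the condition a geometric meaning. With $H=ZB^{-1}Z^T$ and $f=Zb$, the function $g$ in (7) is

$$g(b)=(f-m/2)^TH(f-m/2)-(m/2)^TH(m/2).$$

This is positive exactly when $f$ lies outside a possibly degenerate ellipsoid that has the segment from $0$ to $m$ as a diameter. Condition (4) says that the supervised prediction lies outside this ellipsoid in mean square.

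## Appendix A. Proofs

### A.1 The Performance Bound

**Theorem 1** *Under Assumptions 1–3 with $q\ge1$ and $\tau_1>0$, Condition (4) implies $R(\gamma)<R(0)$ for all sufficiently small $\gamma>0$.*

**Proof** Let $0<\gamma<\delta$. Assumption 2 gives $e_\gamma=Zb_\gamma-m$ and $b_0=b_\gamma+\gamma Mb_\gamma$, so $e_0=e_\gamma+\gamma ZMb_\gamma$. Squaring and dropping the term in $\gamma^2$ yields

$$\|e_0\|^2\ \ge\ \|e_\gamma\|^2+2\gamma\,g(b_\gamma),\qquad\text{where } g(b)=(ZMb)^T(Zb-m). \tag{7}$$

Since $g$ is quadratic and $b_0$ has finite second moments, $R(0)$ is finite and $\mathbb E\,g(b_\gamma)$ is a polynomial in the entries of $(I+\gamma M)^{-1}$. Hence $\mathbb E\,g(b_\gamma)\to\mathbb E\,g(b_0)$ as $\gamma\to0$, and it suffices to show that $\mathbb E\,g(b_0)>0$.

This is exactly the hypothesis. By (3), $(Zw_i)^TZw_j=w_i^TBMw_j=\tau_i\mathcal I_{\{i=j\}}$, so the definition of $d_i$ gives

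$$g(b_0)=\Big(\sum_i\tau_i\hat c_i\,Zw_i\Big)^T\Big(\sum_j(\hat c_j-c_j)Zw_j-r\Big)=\sum_i\tau_i^2\,\hat c_i(\hat c_i-d_i). \tag{8}$$

The mean of the right side is $G$, which is positive by (5). ■

### A.2 Consequences and Extensions

**Corollary 3** *For Problem (1) with $\lambda_1=0$, $\mathcal A=\{1,\dots,p\}$, and $B$ invertible, Condition (6) implies that every sufficiently small $\gamma>0$ lowers the unconditional risk.*

**Proof** The normal equations $(B+\gamma Z^TZ)b_\gamma=X_L^TY_L=Bb_0$ give (2) for every $\gamma\geq0$ and every response. Here $r=0$, so $d_i=c_i=w_i^TB\beta$. Also $\hat c_i=w_i^TBb_0=w_i^TX_L^TY_L$, which has unconditional mean $c_i-\lambda_2w_i^T\beta$ and variance $\sigma^2\|X_Lw_i\|^2$. Thus (6) is (5), and Section A.1 applies with unconditional expectations. ■

**Proposition 4** *In the setting of Theorem 1, $R(\gamma)<R(0)$ for every $\gamma\in(0,\delta)$ with $\gamma\tau_1(1+\gamma\tau_1)D<G$.*

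**Proof** Write $b_\gamma=\sum_ix_iw_i$. Then $\hat c_i=(1+\gamma\tau_i)x_i$, so

$$2\hat c_i-d_i=(1+\gamma\tau_i)(2x_i-d_i)+\gamma\tau_id_i .$$

Consider the seminorm $N(y)=(\sum_i\tau_i^2\,\mathbb E y_i^2)^{1/2}$ on square integrable random vectors. Identity (8) holds for any vector and its coordinates, so

$$N(2\hat c-d)^2=D+4G,\qquad N(2x-d)^2=D+4\,\mathbb E\,g(b_\gamma).$$

If $\mathbb E\,g(b_\gamma)\le0$, the triangle inequality gives $\sqrt{D+4G}\le(1+2\gamma\tau_1)\sqrt D$. This says $G\le\gamma\tau_1(1+\gamma\tau_1)D$, contrary to the hypothesis. Hence $\mathbb E\,g(b_\gamma)>0$, and (7) finishes the proof. ■

**Proposition 5** *For measurable solutions of Problem (1), possibly rescaled by a common positive constant, Theorem 1 remains true with an almost surely positive $\delta=\delta(Y_L)$.*

**Proof** Put $\Delta_\gamma=(\|e_0\|^2-\|e_\gamma\|^2)/\gamma$. Inequality (7) holds for $\gamma<\delta(Y_L)$, so $\liminf_{\gamma\downarrow0}\Delta_\gamma\ge2g(b_0)$ almost surely. It suffices to bound $\Delta_\gamma$ below by a constant on a nonrandom interval of small $\gamma$. Fatou's lemma along any sequence $\gamma\downarrow0$, together with (8), then gives

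$$\liminf_{\gamma\downarrow0}\frac{R(0)-R(\gamma)}{\gamma}\ \ge\ 2G>0 .$$

The lower bound will be proved for an arbitrary fixed vector $m$. Rescaling the estimates by $a>0$ only replaces $m$ by $m/a$ and multiplies the loss by $a^2$, so take $a=1$.

The first step is a growth bound for $F$. The link between uniqueness and quadratic growth for the lasso is known (Bello-Cruz et al., 2018). A constant independent of the response is needed here, so a direct argument follows. Define

$$\tilde X=\begin{pmatrix}X_L\\ \sqrt{\lambda_2}\,I\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}Y_L\\0\end{pmatrix},\qquad \hat\xi=2\tilde X^T(\tilde Y-\tilde X\widehat\beta_0),$$

$$h(v)=\lambda_1\left(s^Tv_{\mathcal A}+\|v_{\bar{\mathcal A}}\|_1\right),\qquad \psi(\xi,v)=\|\tilde Xv\|^2+\left(h(v)-\xi^Tv\right).$$

Expanding $F$ shows that

$$F(\widehat\beta_0+v)-F(\widehat\beta_0)\ \ge\ \psi(\hat\xi,v), \tag{9}$$

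with equality when $v$ is small enough to preserve the active signs.

Let $K$ be the set of $\xi$ in the row space of $\tilde X$ such that $\xi^Tv\le h(v)$ for all $v$. This set is nonrandom given $\phi$. It is compact, being closed with $|\xi_j|\le\lambda_1$. It contains $\hat\xi$: apply the equality case of (9) to $\varepsilon v$, use minimality, divide by $\varepsilon$, and let $\varepsilon\downarrow0$.

For $\xi\in K$, both terms of $\psi(\xi,v)$ are nonnegative. If both vanish, then $\tilde Xv=0$, so $\xi^Tv=\hat\xi^Tv=0$ and $h(v)=0$. Then $\widehat\beta_0+\varepsilon v$ minimizes $F$ for small $\varepsilon>0$, and Assumption 1 forces $v=0$. Hence $\psi$ has a minimum $\eta>0$ on $K\times\{\|v\|=1\}$. Its two terms are positively homogeneous in $v$ of degrees two and one, so

$$F(\widehat\beta_0+v)-F(\widehat\beta_0)\ \ge\ \eta\min\left(\|v\|,\|v\|^2\right)\qquad\text{for all } v. \tag{10}$$

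Now take $v=\widehat\beta_\gamma-\widehat\beta_0$ and $k=2\|X_U^Tm\|$. By optimality of $\widehat\beta_\gamma$ in Problem (1), the left side of (10) is at most $\gamma(\|X_U\widehat\beta_0\|^2-\|X_U\widehat\beta_\gamma\|^2)$. Therefore

$$\gamma\Delta_\gamma=\|X_U\widehat\beta_0\|^2-\|X_U\widehat\beta_\gamma\|^2+2m^TX_Uv\ \ge\ \frac{\eta}{\gamma}\min\left(\|v\|,\|v\|^2\right)-k\|v\|.$$

Suppose $k\gamma\le\eta$. The right side is nonnegative if $\|v\|\ge1$. Otherwise it is at least $-k^2\gamma/(4\eta)$, by completing the square. Thus $\Delta_\gamma\ge-k^2/(4\eta)$, as required. ■

## References

Y Bello-Cruz, G Li, and TTA Nghia. On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso. arXiv:1806.06333, 2018.

M Culp. On the semi-supervised joint trained elastic net. *Journal of Computational and Graphical Statistics*, 22(2):300–318, 2013.

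O Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.

A Hoerl and R Kennard. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67, 1970.

G Liu. Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933, 2026.

RT Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

K Ryan and M Culp. On semi-supervised linear regression in covariate shift problems. *Journal of Machine Learning Research*, 16:3183–3217, 2015.

C Theobald. Generalizations of mean square error applied to ridge regression. *Journal of the Royal Statistical Society Series B*, 36(1):103–106, 1974.
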